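# The Price of Decentralization in Multi-Player Bandits with Adaptively Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player multi-armed bandits (MP-MAB), players who sense collisions can signal through them and attain the centralized regret $O(\log T/\Delta)$, where $T$ is the horizon and $\Delta$ the gap. We show that delayed feedback can destroy this equivalence, and we determine by how much. In our model, a scheduler sees the pulled arms and chooses the delays. Their empirical tail must be dominated by the tail of a known random variable $D\le T$. We fix the numbers of players and arms and assume that a high quantile of $D$ is bounded. A coordinator then still has regret $O(\log T/\Delta)$. For decentralized players who share no key hidden from the scheduler, the best guarantee of the form $A/\Delta$ has

$$A=1+\sqrt{\mathbb E\sqrt D}$$

up to factors logarithmic in $T$. For tails $\mathbb P(D\ge y)=y^{-\alpha}$, the optimal exponent of $1/\Delta$ is $\max\{1,\,2-\sqrt{2\alpha}\}$. The lower bounds hold even if all players have the same delays and the scheduler never sees a reward. A deterministic algorithm attains the upper bounds. A secret shared key removes the price.

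## 1 Introduction

The MP-MAB problem describes $M$ radios that share $K$ channels of unknown quality. In each round every player pulls an arm, and players who pull the same arm collide and earn nothing. In the centralized setting, a coordinator collects all feedback and assigns the arms. In the decentralized setting, each player sees only her own feedback. A basic result of the area is that the two settings have essentially the same regret, because a few deliberate collisions can carry everything a coordinator would say [Boursier and Perchet, 2019; Wang et al., 2020].

Real networks report outcomes late. Fan et al. [2025] introduced delays into MP-MAB and showed that decentralized players stay close to centralized performance when delays are independent and sub-Gaussian. They also identified what is special about this problem: a late reward can be replaced by another sample, but a late collision may be part of a message. They asked about heavy tails and suggested that a delay quantile might be all that matters, as it is for one player [Lancewicki et al., 2021].

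This raises a basic question. **Can delays that are harmless to a coordinator be costly to every decentralized algorithm, and which property of the delays sets the cost?**

We answer the question for delays that may react to the traffic. We restrict how often long delays occur, but not which rounds receive them. This is a worst-case model of congestion and retransmission, and also a model of an opponent who can hold back acknowledgements but cannot forge them.

| Setting | Result | Regret bound |
|---|---|---|
| Centralized | Proposition 1 | $O(\log T/\Delta)$ |
| Decentralized, secret key | Proposition 1 | $O(\log T/\Delta)$ |
| Decentralized lower bound | Theorem 1, Corollary 1 | $\tilde\Omega\big((1+\sqrt{\mathbb E\sqrt D})/\Delta\big)$ |
| Decentralized upper bound | Theorem 2, Corollary 1 | $O\big((1+\sqrt{\mathbb E\sqrt D})\log T/\Delta\big)$ |
| Decentralized, tail $y^{-\alpha}$, $\alpha<1/2$ | Theorem 3 | $\tilde\Theta\big(\Delta^{-(2-\sqrt{2\alpha})}\big)$ |

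*Table 1: Bounds under Assumption 1 with $b=0$, for fixed $K$, $M$ and quantile $m$. Lower bounds hold on a worst-case instance. Tildes hide powers of $\log T$.*

### 1.1 Contribution

We prove lower and upper bounds that match up to logarithmic factors when $K$, $M$ and a high delay quantile are fixed. They have three consequences.

- **Decentralization can cost a polynomial factor despite collision sensing.** Suppose a small fraction $\varepsilon$ of the feedback may be $x$ rounds late and the rest is immediate. The centralized bound does not depend on $x$, but the decentralized one grows by a factor of about $1+\sqrt\varepsilon\,x^{1/4}$. No fixed quantile therefore controls the regret.
- **The relevant statistic is the half-moment $\mathbb E\sqrt D$.** Decentralization is free up to logarithms exactly when this moment is polylogarithmic in $T$.
- **Polynomial tails have a phase transition at $\alpha=1/2$.** Below it, the optimal gap exponent is $2-\sqrt{2\alpha}$.

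A heuristic explains the formula. At time $t$, means are known to accuracy $t^{-1/2}$, and a coordinator's regret is at most about $\sqrt t$. A message sent at time $t$ needs about $t\,\mathbb P(D\ge x)$ repetitions to be sure of arriving within $x$ rounds. Sending it inflates the regret by a factor $\sqrt t\,\mathbb P(D\ge x)$. If this is the freshest common information at time $x$, the players lose $x/\sqrt t$ instead of $\sqrt x$, a factor $\sqrt{x/t}$. The product of the two factors is $\mathbb P(D\ge x)\sqrt x$ for every $t$.

The main work is to prove that no protocol escapes this trade-off. Our scheduler simulates a ring of copies of the players and refines the ring as their estimates improve. It delays every round in which a collision occurs anywhere on the ring, so the pattern of missing feedback does not single out the real players.

## 2 Related Work

The centralized problem goes back to Anantharam et al. [1987]. Boursier and Perchet [2019] and Wang et al. [2020] matched its regret through collisions, and Huang et al. [2022] obtained logarithmic regret without collision sensing. Mahesh et al. [2022] study attackers who create collisions, and Gan [2026] treats adversarial rewards. Our scheduler changes neither a reward nor a collision.

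The closest lower bounds concern players who cannot detect collisions at all. Bubeck and Budzinski [2020] found a topological obstruction in that model, and Liu and Sellke [2022] used it to rule out regret $\tilde O(1/\Delta)$. Lemma 3 below is an $M$-player form of their obstruction. Their proofs need each player's observations to be unaffected by the others. That fails here, since our players can always communicate by colliding often enough. Our ring of copies is inspired by Fischer et al. [1986], and its refinement by the subdivision arguments of Herlihy and Shavit [1999]. The role of a secret key parallels its role in arbitrarily varying channels [Csiszár and Narayan, 1988].

Single-player bandits with delay have been studied for random delays [Joulani et al., 2013; Lancewicki et al., 2021] and oblivious adversarial delays [Schlisselberg et al., 2025]. Manegueu et al. [2020] also find a threshold at tail index $1/2$. Theirs arises because a missing reward looks like a zero, which cannot happen in our model.

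Our algorithm takes fixed communication times and a deliberately old common state from Fan et al. [2025]. It uses a leader as in Wang et al. [2020] and accepts and rejects arms as in Boursier and Perchet [2019]. Letting players stop exploring at different times without colliding is an idea of Bubeck et al. [2021] and Liu and Sellke [2022].

## 3 Preliminaries

There are $M\ge2$ players, $K>M$ arms and $T\ge K$ rounds. Players know these numbers and have distinct IDs in $[M]$. Arm $k$ has a reward distribution on $[0,1]$ with mean $\mu_k$. Write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, assume $\Delta:=\mu_{(M)}-\mu_{(M+1)}>0$, and let $S^*$ be the set of the best $M$ arms.

In round $s$, player $j$ pulls $\pi_s^j$. Her flag $\eta_s^j$ is $1$ if another player pulls the same arm, and $0$ otherwise. Her reward $r_s^j$ is $1-\eta_s^j$ times an independent draw from the arm. She receives $(s,\eta_s^j,r_s^j)$ at the end of round $s+d_s^j$, where $d_s^j\in\{0,\dots,T\}$. A delay of $T$ means that the feedback is lost.

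For $a\in[K]^M$, let $\mathrm{reg}(\mu,a)$ be $\sum_{i\le M}\mu_{(i)}$ minus the total mean of the arms that appear exactly once in $a$. The regret is

$$R_T=\mathbb E\sum_{s\le T}\mathrm{reg}(\mu,\pi_s).$$

A *scheduler* chooses the delays of round $s$ after its arms are pulled. It may know $\mu$, the algorithm, all arms pulled so far and all feedback already delivered. It does not see undelivered rewards. Decentralized players may use private coins and a shared seed. The scheduler sees the seed, unless we call it a *secret key*.

Let $D$ be a random variable on $\{0,\dots,T\}$, and put $Q(y)=\mathbb P(D\ge y)$.

**Assumption 1.** There is an integer $b\ge0$ such that, for all players $j$, all $t\le T$ and all integers $y\ge1$,

$$\#\{s\le t: d_s^j\ge y\}\le t\,Q(y)+b.\tag{1}$$

The players know $Q$ and $b$. We use an integer $m\ge1$ and a number $V$ that satisfy

$$Q(m)\le\frac1{16KM},\qquad V=\max_{y\ge m}Q(y)\sqrt y.\tag{2}$$

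Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Algorithm

The algorithm LRSE (Lagged Repetition Successive Elimination) runs in phases $p=1,2,\dots$. Each phase has an exploration block followed by a communication block. Player $M$ is the leader and the others are followers. Put

$$\iota=\lceil\log(2KMT^2)\rceil,\qquad e_p=4^p(m+b+\iota),\qquad \epsilon_p=\sqrt{\iota/e_p}.$$

A *state* is a pair $(A,U)$ of disjoint sets of accepted and undecided arms. It is either *final*, meaning $|A|=M$ and $U=\emptyset$, or *open*, meaning $0<M-|A|<|U|$. Let $\mathcal S_0=(\emptyset,[K])$, and let $\mathcal S_p$ be the state that the leader reports in phase $p$. After her first final report, $\mathcal S_p$ stays constant.

The algorithm takes a nondecreasing integer *lag map* $f$ with $f(p)\ge p+2$. Report $p$ is not used before phase $f(p)$. The common state in phase $p$ is $\mathcal S_{g(p)}$, where $g(p)=\max\{i\ge1:f(i)\le p\}$, or $0$ if there is no such $i$.

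> **Algorithm 1: LRSE (player $j$).** For $p=1,2,\dots$ until round $T$:
>
> 1. Recover the common state $\mathcal S_{g(p)}$.
> 2. Play the exploration block.
> 3. If not yet finished, form a report. If it is final, *finish* and set $p_j=p$.
> 4. Play the communication block.

### 4.1 Exploration Block

Let $(A,U)$ be the common state and $k_0=M-|A|$. The block has $e_p$ cycles, each with $KM$ rounds indexed by $(i,i')\in[K]\times[M]$.

In round $(i,i')$, list $A$ in increasing order, followed by $k_0$ cyclically consecutive elements of $U$ starting at position $i$ modulo $|U|$. The *base arm* $\sigma(j)$ is entry $i'+j$ modulo $M$ of this list. Base arms are distinct, and every player is assigned every arm of $U$ at least once per cycle. An unfinished player pulls her base arm. A finished player exploits as in Section 4.3.

At the end of the block, each unfinished player forms a report. If the common state is final, it is her report. Otherwise, let $\hat\mu_k$ be the average of all collision-free rewards of arm $k$ delivered to her. Let $\hat z^+\ge\hat z^-$ be the $k_0$-th and $(k_0+1)$-th largest of these averages over $U$. She modifies $(A,U)$ as follows:

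- She moves $k$ from $U$ to $A$ if $\hat\mu_k>\hat z^-+4\epsilon_p$.
- She deletes $k$ from $U$ if $\hat\mu_k<\hat z^+-4\epsilon_p$.

The result is final if $\hat z^+-\hat z^->4\epsilon_p$. Otherwise the two arms defining $\hat z^\pm$ stay in $U$, and the result is open. Only the leader's report is sent.

### 4.2 Communication Block

The base arms stay fixed at those of the first round of the cycle. The report is encoded in $2K$ bits. For each follower and each bit, the block reserves

$$n_p=\big\lfloor4KMe_p\,Q(e_{f(p)-1})\big\rfloor+b+1\tag{3}$$

rounds. The leader transmits in phases $p\le p_M$. She pulls the follower's base arm to send $1$ and her own base arm to send $0$. Follower $j$ listens in phases $p\le p_j+2$ by pulling her base arm throughout the block. A player who neither transmits nor listens exploits.

A follower reads a bit from any one of its reserved rounds whose feedback has arrived. At the start of phase $p$, she reads reports $1,\dots,g(p)$ in order and stops at the first final one.

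### 4.3 Exploitation

A finished player holds the accepted set $S$ of her final report and continues to compute the base arms. If $\sigma(j)\in S$, she pulls $\sigma(j)$. Otherwise, if she has the $i$-th smallest ID among players whose base arms lie outside $S$, she pulls the $i$-th smallest arm of $S\setminus\sigma([M])$.

Suppose all finished players hold $S^*$. Then this rule causes no collision, whichever players have finished, because the replacement arms are distinct and are nobody's base arm. It never does worse than the base assignment, and it has zero regret once everyone uses it.

## 5 Theoretical Analysis

### 5.1 Decentralized Lower Bound

Our main result is proved in Appendix C.

**Theorem 1.** *Let $x\in[T]$ satisfy $Q(x)\sqrt x\ge8$, and put $\rho=(Q(x)\sqrt x)^{1/2}$. For every decentralized algorithm without a secret key, there are a Bernoulli instance with $0<\Delta\le\rho/\sqrt x$ and a scheduler satisfying Assumption 1 with $b=0$ such that*

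$$R_T+1\ \ge\ \frac{c}{M^2\log^3(4Mx)}\cdot\frac{\rho}{\Delta}.$$

*The scheduler observes only the pulled arms and the shared seed. In each round it gives all players the same delay, which is $0$ or $x$.*

Since $\rho/\Delta\ge\sqrt x$, an additive term that is polylogarithmic in $x$ cannot absorb this bound.

### 5.2 Regret of LRSE

Let $h$ be the least nonnegative integer with $4^h\ge KMV$. The next theorem is proved in Appendix A.

**Theorem 2.** *Under Assumption 1, with $m$ and $V$ as in (2), LRSE with $f(1)=3$ and $f(p)=p+2+h$ for $p\ge2$ satisfies*

$$R_T\le CKM^2\left(\big(1+\sqrt{KMV}\big)\frac{\log T}{\Delta}+m+b\log T\right).$$

The quantile $m$ enters additively, as delay usually does. The tail beyond it enters multiplicatively, and Theorem 1 shows that this is necessary. The following comparison, proved in Appendix B, locates the source of that factor.

**Proposition 1.** *Regret $CKM^2(\log T/\Delta+m+b)$ is attainable in each of these settings:*

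1. *Assumption 1 holds and there is a coordinator.*
2. *Assumption 1 holds and the decentralized players share a secret key.*
3. *The players are decentralized, the delays are independent copies of $D$ drawn independently of everything else, and $Q(m)\le1/(32KM)$. Here $b=\lceil\log_2(MT^3)\rceil$.*

To state the price of decentralization, define $\Psi=\inf\sup\Delta\cdot R_T$. The infimum is over algorithms, and the supremum is over instances and schedulers satisfying Assumption 1 with $b=0$. Thus $\Psi$ is the best coefficient $A$ in a guarantee $R_T\le A/\Delta$. The next result is proved in Appendix D.

**Corollary 1.** *Fix $K,M,m$, and let $D$ satisfy $Q(m)\le1/(16KM)$. For centralized algorithms, $1/2\le\Psi\le C\log T$. For decentralized algorithms without a secret key,*

$$\frac{c}{\log^{7/2}T}\Big(1+\sqrt{\mathbb E\sqrt D}\Big)\ \le\ \Psi\ \le\ C\log T\,\Big(1+\sqrt{\mathbb E\sqrt D}\Big).$$

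*Here $c$ and $C$ depend only on $K,M,m$.*

### 5.3 Polynomial Tails

For heavy tails, the coefficient in Corollary 1 is a power of $T$. One may instead require logarithmic dependence on $T$ and ask for the best power of $1/\Delta$.

**Theorem 3.** *Fix $K$, $M$ and $\alpha\in(0,1/2)$. Let $Q(y)=y^{-\alpha}$ for $y\in[T]$ and $b=0$ in Assumption 1. Put $\beta=\sqrt{2\alpha}$ and $\gamma=2-\beta$. The following hold with constants depending only on $K,M,\alpha$.*

1. *LRSE with $f(p)=\lceil p/\beta\rceil+2$ has $R_T\le C\Delta^{-\gamma}\log T$.*
2. *For all sufficiently large $T$, every decentralized algorithm without a secret key has $R_T\ge c\,\Delta^{-\gamma}/\log^4T$ for some scheduler and some instance with $\Delta\le T^{-\beta/2}$.*

The two parts are proved in Appendices A and C. The second rules out $\mathrm{polylog}(T)\,\Delta^{-\gamma'}$ for every $\gamma'<\gamma$. For $\alpha\ge1/2$ we have $V\le1$, so Theorem 2 gives the exponent $1$ of the undelayed problem. A coordinator attains exponent $1$ for every $\alpha>0$.

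**Remark 1 (Scope).** We have not optimized the dependence on $K$ and $M$. The hard instances have gaps that shrink with the delay scale. The lower bounds therefore concern guarantees that hold uniformly over instances, and not the coefficient of $\log T$ on one fixed instance as $T\to\infty$.

## 6 Conclusion

When delays may react to the players' actions, collision sensing no longer makes decentralization free. For fixed $K$, $M$ and delay quantile, the price is $1+\sqrt{\mathbb E\sqrt D}$ up to logarithms. The price disappears when the times of communication can be kept secret, which suggests keying these times in protocols that rely on implicit communication. The optimal dependence on $K$ and $M$, and the cost of not knowing $Q$, remain open.

## A Proofs of the Upper Bounds

Let $t_p$ be the last round of phase $p$. By (2) and (3), $n_p\le e_p/4+b+1\le e_p$. Phase $p$ therefore has at most $3KMe_p$ rounds, and

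$$t_p\le4KMe_p,\qquad t_pQ(m)\le e_p/4.\tag{4}$$

At most $\iota$ phases start by round $T$. Sums below range over these phases only.

Let $p^*=\min\{p\ge1:\epsilon_p<\Delta/6\}$. If $p^*\ge2$, then $\epsilon_{p^*}\ge\Delta/12$. Since $\epsilon_p\le2^{-p}$, we get

$$2^{p^*}\le12/\Delta,\qquad\text{and}\qquad\sqrt{e_{p^*}}\le12\sqrt\iota/\Delta\ \text{ if }p^*\ge2.\tag{5}$$

Neither arms nor delays depend on undelivered rewards, so reward values may be drawn at delivery. The collision-free rewards of one arm delivered to one player thus form a prefix of an i.i.d. sequence. Let $\mathcal E$ be the event that, for every player, arm and $n\le T$, the average of the first $n$ terms is within $\sqrt{\iota/(2n)}$ of the mean. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2KMT\exp(-\iota)\le1/T$.

Call a state *valid* if $A\subseteq S^*\subseteq A\cup U$. Fix arms $k^+$ and $k^-$ with means $\mu_{(M)}$ and $\mu_{(M+1)}$.

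**Lemma 1.** *On $\mathcal E$, the following hold in every phase $p$, as far as it is played.*

1. *All players recover $\mathcal S_{g(p)}$, and the exploration block has no collision.*
2. *Every report is valid, and the means of its undecided arms differ by at most $10\epsilon_p$.*
3. *If $\Delta>6\epsilon_p$, every report is final. If some report does not leave both $k^+$ and $k^-$ undecided, then $\Delta>2\epsilon_p$.*
4. *If the leader transmits, every follower can read her report by the start of phase $f(p)$.*

*Proof.* We use induction on $p$.

(1) Every $i\le g(p)$ has $f(i)\le p$. By part 4 for earlier phases, the followers recover $\mathcal S_{g(p)}$. By part 2 for earlier phases, this state is valid and all finished players hold $S^*$. Section 4.3 then excludes collisions.

(2) This is immediate if the common state is final, so suppose it is open. An unfinished player has pulled each arm of $U$ at least $e_p$ times in the block. Any missing feedback has delay at least $m$ or comes from the last $m$ rounds. By (1) and (4), at most $e_p/4+b+m\le e_p/2$ items are missing. Hence $|\hat\mu_k-\mu_k|\le\epsilon_p$ for all $k\in U$.

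Let $z^+$ and $z^-$ be the $k_0$-th and $(k_0+1)$-th largest true means in $U$. Then $|\hat z^\pm-z^\pm|\le\epsilon_p$. Validity gives $z^+-z^-\ge\Delta$ and shows that $S^*\cap U$ consists of the best $k_0$ arms of $U$.

A moved arm has $\mu_k>z^-+2\epsilon_p$, so it lies in $S^*$. A deleted arm has $\mu_k<z^+-2\epsilon_p$, so it does not. The remaining averages lie in $[\hat z^+-4\epsilon_p,\ \hat z^-+4\epsilon_p]$, an interval of length at most $8\epsilon_p$. The corresponding means differ by at most $10\epsilon_p$.

(3) If $\Delta>6\epsilon_p$ and the common state is open, then $\hat z^+-\hat z^->4\epsilon_p$, so the report is final.

For the second claim, suppose first that $k^+$ or $k^-$ is already absent from $U$. Then induction gives $\Delta>2\epsilon_{g(p)}>2\epsilon_p$. Otherwise $z^\pm=\mu_{k^\pm}$. By part 2, the report either moves $k^+$ or deletes $k^-$, and the inequalities there give $\Delta>2\epsilon_p$.

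(4) By part 3, the leader transmits only if $p\le p^*$. A finished follower has $\Delta>2\epsilon_{p_j}=8\epsilon_{p_j+2}$, so $p^*\le p_j+2$. All followers therefore listen, and each reserved round's flag equals the transmitted bit.

Put $y=e_{f(p)-1}$. By (1), (3) and (4), at most $t_pQ(y)+b<n_p$ of the rounds reserved for a bit have delay at least $y$. One of them is therefore reported by round $t_p+y$. This is at most $t_{f(p)-1}$, because $f(p)-1>p$ and phase $f(p)-1$ has at least $y$ rounds. ∎

Put $\omega_p=1$ if $g(p)=0$, and $\omega_p=10\epsilon_{g(p)}$ otherwise.

**Lemma 2.** *For every lag map,*

$$R_T\le M+KM^2\sum_{p\le p^*}e_p\omega_p+2KM^2\sum_{p\le p^*+2}n_p.$$

*Proof.* The event $\mathcal E^c$ contributes at most $M$. On $\mathcal E$, both $S^*$ and the set of base arms consist of $A$ and $k_0$ arms of $U$. An exploration round thus costs at most $M\omega_p$. A communication round costs at most $M$. Everyone finishes by phase $p^*$, so exploration blocks after phase $p^*$ and communication blocks after phase $p^*+2$ cost nothing. ∎

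**Proof of Theorem 2.** If $p^*=1$, both sums in Lemma 2 are at most $Ce_0$, which suffices. Suppose $p^*\ge2$.

For $p\ge3$ we have $g(p)=\max\{1,p-2-h\}$, so $e_p\omega_p\le40\cdot2^h\sqrt{\iota e_p}$. For $p\ge2$, the definitions of $V$ and $h$ give

$$n_p\le\frac{4KMe_pV}{2^{h+1}\sqrt{e_p}}+b+1\le2^{h+1}\sqrt{e_p}+b+1.$$

The remaining terms $e_1\omega_1$, $e_2\omega_2$ and $n_1$ total at most $Ce_0$. Summing the geometric series with (5) gives

$$R_T\le CKM^2\big(2^h\iota/\Delta+e_0+(b+1)\iota\big).$$

Finally, $2^h\le1+2\sqrt{KMV}$ and $\iota\le C\log T$. ∎

**Proof of Theorem 3(1).** Take $m=\lceil(16KM)^{1/\alpha}\rceil$, so that $e_0=O(\log T)$. We have $g(p)\ge\beta p-3$, and hence $e_p\omega_p\le80e_02^{\gamma p}$. Since $e_{f(p)-1}\ge4^{p/\beta}$ and $2\alpha/\beta=\beta$,

$$n_p\le4KMe_0\,4^{p-\alpha p/\beta}+1=4KMe_02^{\gamma p}+1.$$

Lemma 2 and (5) complete the proof. ∎

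## B Proof of Proposition 1

(1) The coordinator runs LRSE without communication blocks and with $g(p)=p-1$. Parts 1–3 of Lemma 1 hold as before. By (5), $\sum_{p\le p^*}e_p\omega_p\le C(e_0+\iota/\Delta)$, which gives the bound.

(2) Take $f(p)=p+2$, and reserve $e_p$ rounds for each follower and bit. The bounds (4) still hold. The key selects $2\iota$ independent uniform *slots* in each such group of rounds.

Transmitting and listening players pull their base arms throughout the block, except that the leader collides with the follower in the slots of a $1$. At the start of phase $p+2$, the follower decodes $0$ if some slot has been reported collision-free, and $1$ otherwise.

As long as the players agree on the common state, a $1$ is decoded correctly. The slots of a $0$ influence no action before phase $p+2$, so they are independent of the delays in their group. At most $t_pQ(m)+b\le e_p/2$ of these delays are $m$ or more. The probability that all slots have such a delay is thus at most $2^{-2\iota}$. By a union bound, this happens for some transmitted $0$ with probability at most $1/T$.

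Outside this event, the proof of Lemma 1 applies. Each round up to phase $p^*+2$ costs at most $M\omega_p$, plus $2$ if it contains a collision. Therefore

$$R_T\le2M+3KM^2\sum_{p\le p^*+2}e_p\omega_p+8KM\iota p^*.$$

Since $\omega_p=40\epsilon_p$ for $p\ge3$, (5) gives the claim.

(3) A $\mathrm{Binomial}(t,q)$ variable $X$ has $\mathbb E2^X\le2^{2tq}$, so $\mathbb P(X>2tq+b)\le2^{-b}$. With probability at least $1-1/T$, condition (1) therefore holds with $\min\{1,2Q\}$ in place of $Q$. Run the algorithm of part 2, using the first $2\iota$ rounds of each group as slots. By independence, all slots have delay at least $m$ with probability at most $2^{-2\iota}$. The rest of the proof is unchanged, with an extra $M$ for the event that (1) fails. ∎

## C Proofs of the Lower Bounds

Fix an algorithm, an integer $x\le T$ with $q:=Q(x)>0$, and an integer $1\le\tau_0\le x/4$. Put $\tau_\ell=4^\ell\tau_0$, and let $L\ge1$ be the largest integer with $\tau_L\le x$. *Level* $0$ consists of rounds $1,\dots,\tau_0$, and level $\ell\ge1$ consists of the rounds in $(\tau_{\ell-1},\tau_\ell]$. Set

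$$\lambda=\log(4Mx),\qquad\delta=\frac1{23\lambda\sqrt{M\tau_0}}.$$

Note that $L+1\le\lambda$ and $\delta\le1/8$.

### C.1 A Circle of Instances

Let $u\in\mathbb R/\mathbb Z$, and let $|\cdot|$ denote circular distance. For $k=1,2,3$, put $\phi_k(u)=\max\{0,\,1-3|u-(k-1)/3|\}$. Define Bernoulli means

$$\mu_k(u)=\begin{cases}1/2+\delta\phi_k(u),&k\le3,\\3/4,&4\le k\le M+1,\\1/4,&k>M+1.\end{cases}$$

Then $\mu_{(M+1)}(u)=1/2$, and the gap is $\Delta(u)=3\delta\,\mathrm{dist}(u,\{0,\frac13,\frac23\})\le\delta$. A round with a collision has regret at least $1$, because at most $M-2$ players are paid.

Let $P$ be the least odd multiple of $3$ with $P\ge M$, so that $P\le3M$. The *level-$\ell$ arcs* of player $j$ are

$$\big[\,j/P+i2^{-\ell},\ j/P+(i+1)2^{-\ell}\big),\qquad0\le i<2^\ell.$$

They partition the circle, and each splits into two arcs of the next level. Put $N_\ell=P2^\ell$, and define the grid

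$$G_\ell=\{(i+\tfrac12)/N_\ell:0\le i<N_\ell\}.$$

Arc endpoints have the form $(j2^\ell+iP)/N_\ell$. For different players the numerators differ modulo $P$, because $P$ is odd and $M\le P$. Hence **at most one player changes arc between consecutive points of $G_\ell$**.

For $1\le\ell\le L$, the number $N_\ell$ is divisible by $6$, and

$$\sum_{u\in G_\ell}\frac1{\Delta(u)}=\frac{2N_\ell}\delta\sum_{i=0}^{N_\ell/6-1}\frac1{i+1/2}\le\frac{2N_\ell}\delta\Big(2+\log\frac{N_\ell}6\Big)\le\frac{2\lambda N_\ell}\delta.$$

On $G_\ell$ we also have $1/\Delta(u)\le N_\ell/\delta\le69M^{3/2}\lambda\sqrt{\tau_\ell}$. Thus, for every $\gamma\in[1,2]$,

$$\sum_{u\in G_\ell}\Delta(u)^{-\gamma}\le C\lambda\,(M^{3/2}\lambda)^\gamma\,\tau_\ell^{\gamma/2}.\tag{6}$$

**Lemma 3.** *Let $\ell\ge1$, and assign an arm to every level-$\ell$ arc of every player. Let $a(u)\in[K]^M$ list the arms of the arcs containing $u$. Then $\mathrm{reg}(\mu(u),a(u))\ge\delta/4$ for some $u\in G_\ell$.*

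*Proof.* Suppose not. Then $a(u)$ has no collision for any $u\in G_\ell$. Put $J_k=\{u\in G_\ell:\phi_k(u)\ge1/4\}$ for $k\le3$, and $J_k=G_\ell$ for $4\le k\le M+1$. Each $J_k$ consists of consecutive grid points.

At $u\in J_k$, omitting arm $k$ costs at least $\mu_k(u)-1/2\ge\delta/4$. So exactly one player pulls $k$; call her its *owner*. A change of owner changes two coordinates of $a(u)$, which is impossible between consecutive grid points. The owner of $k$ is therefore constant on $J_k$.

Any two of the functions $\phi_k$ are both at least $1/4$ on a closed interval of length $1/6$, and the grid spacing is at most $1/6$. So any two of $J_1,\dots,J_{M+1}$ intersect. The $M+1$ arms then have pairwise different owners, but there are only $M$ players. ∎

### C.2 The Ring Experiment

The following construction is carried out for each value of the shared seed. Expectations also average over the seed.

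Given fixed sequences of flags $\eta_i$, delays $d_i$ and mean vectors $\nu_i$, define the *solo run* of player $j$ as follows. Her algorithm is run alone, and the feedback $(i,\eta_i,(1-\eta_i)Y_i)$ arrives at the end of round $i+d_i$. Here $Y_i$ is Bernoulli, with the mean that $\nu_i$ gives to her $i$-th arm. Let

$$\Pi_j(\,\cdot\mid a_{<s};\ \eta_{<s},d_{<s},\nu_{<s})$$

be the conditional law of her $s$-th arm given her earlier arms $a_{<s}$, defined arbitrarily on null events. This kernel averages over her coins and rewards.

In the *ring experiment*, each level-$\ell$ arc $I$ of player $j$ is a *copy* of that player, active during level $\ell$. Its mean vector $\mu^I$ is $\mu(\cdot)$ evaluated at the left endpoint of $I$. It inherits the past arms and mean vectors of its parent arc. Round $s$ has three steps.

1. Every active copy independently draws an arm from its kernel $\Pi_j$. It uses its own history and the flags and delays recorded so far. Let $a_s(u)$ list the arms of the $M$ copies containing $u$.
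2. At level $0$ each player has one copy. Record the true collision flags and $d_s=0$.
3. At level $\ell\ge1$, call the round *bad* if $a_s(u)$ has a collision for some $u\in G_\ell$. Record $d_s=x$ if the round is bad and $d_s=0$ otherwise. Record the flag $0$ for every copy.

Put $B_\ell=\lfloor3q\tau_{\ell-1}/4\rfloor$. The experiment *halts at level $\ell$* as soon as the arms of that level's $(B_\ell+1)$-th bad round are drawn. If it never halts, it ends after round $\tau_L$.

Every point of the circle lies in the same level-$\ell$ arcs as some point of $G_\ell$. So in a round of level $\ell\ge1$ that is not bad, $a_s(u)$ is collision-free for every $u$.

**The scheduler for $u$.** It runs the experiment, using the real players' arms for the copies containing $u$ and drawing all other arms itself. It gives every player the delay $d_s$. From the halting round on, and after round $\tau_L$, it uses delay $0$.

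This scheduler observes no reward, and its only nonzero delay is $x$. By a round $t$ of level $\ell\ge1$, it has used that delay at most $\sum_{i=1}^{\ell}B_i\le q\tau_{\ell-1}\le qt$ times. Since $Q(y)\ge q$ for $y\le x$, Assumption 1 holds with $b=0$.

Let $R(u)$ be the algorithm's regret on $\mu(u)$ against this scheduler. Put

$$Z_u=\sum_s\mathrm{reg}(\mu(u),a_s(u)),$$

where the sum covers all rounds of the experiment, including a halting round. Then $0\le Z_u\le Mx$.

**Lemma 4.** *In the ring experiment, $\mathbb E Z_u\le3(R(u)+1)$ for every $u$.*

*Proof.* Let $\mathbb P_u$ be the law of the first $\tau_L$ rounds of the real game on $\mu(u)$ with the scheduler for $u$. Let $\tilde{\mathbb P}_u$ be the law of the same game with one change. During level $\ell$, the Bernoulli draws of player $j$ use $\mu^I$, where $I$ is her level-$\ell$ arc containing $u$.

*Step 1: under $\tilde{\mathbb P}_u$, the arms of all copies have the law of the ring experiment.* Feedback from a bad round before halting arrives after round $x\ge\tau_L$, so its flag plays no role. In every other round before halting, the recorded flags equal the true flags. Each real player thus receives exactly the feedback of her solo run with the recorded flags and delays.

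Now fix an array of arms for all copies up to the end of the experiment. It determines the recorded flags and delays. The players' private coins and reward draws are independent. So the probability of the array is the product of the probabilities of the scheduler's own draws and, for each $j$, the probability that the solo run produces player $j$'s arms. By the chain rule, the latter is the product of the corresponding values of $\Pi_j$. This is the probability of the array in the ring experiment.

*Step 2: change of measure.* The log-likelihood ratio $\Lambda=\log(d\tilde{\mathbb P}_u/d\mathbb P_u)$ has one term for each player and round. At level $\ell$, the two Bernoulli means are either equal, or lie in $[1/2,5/8]$ and differ by at most $3\delta2^{-\ell}$.

Put $v_\ell=8\delta2^{-\ell}$. Each term lies in $[-v_\ell,v_\ell]$. Its conditional mean under $\tilde{\mathbb P}_u$ is a Bernoulli divergence, which is at most $(3\delta2^{-\ell})^2/(15/64)\le v_\ell^2$. The sum of $v_\ell^2$ over all terms is at most

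$$\sum_{\ell=0}^LM\tau_\ell v_\ell^2=64M\delta^2\tau_0(L+1)\le\frac1{8\lambda}.$$

The conditional means therefore sum to at most $1/2$, and the Azuma–Hoeffding inequality gives

$$\tilde{\mathbb P}_u(\Lambda>1)\le\exp\Big(-\frac{(1/2)^2}{2/(8\lambda)}\Big)=\frac1{4Mx}.$$

Hence $\tilde{\mathbb E}_uZ_u\le\exp(1)\,\mathbb E_uZ_u+1/4$. Under $\mathbb P_u$, the variable $Z_u$ is a partial sum of the real players' nonnegative regret terms, so $\mathbb E_uZ_u\le R(u)$. ∎

Lemma 4 places the regrets of all these different games in one probability space. This yields the following inequality.

**Lemma 5.** *Let $H_\ell=\sum_{u\in G_\ell}(R(u)+1)$. Then*

$$\sum_{\ell=1}^L\frac{H_\ell}{q\tau_\ell}+\frac{H_L}{\delta\tau_L}\ge\frac1{16}.\tag{7}$$

*Proof.* Suppose the experiment halts at level $\ell$. Each bad round of that level costs at least $1$ at some point of $G_\ell$, so

$$\sum_{u\in G_\ell}Z_u\ge B_\ell+1\ge3q\tau_\ell/16.$$

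By Lemma 4 and Markov's inequality, this has probability at most $16H_\ell/(q\tau_\ell)$.

If the experiment never halts, Lemma 3 applies to each of the $3\tau_L/4$ rounds of level $L$. Then $\sum_{u\in G_L}Z_u\ge3\delta\tau_L/16$, which has probability at most $16H_L/(\delta\tau_L)$. The probabilities of these $L+1$ outcomes sum to one. ∎

### C.3 Choosing the Parameters

**Proof of Theorem 1.** Take $\tau_0=\lceil\sqrt x/q\rceil$. Since $\rho^2=q\sqrt x\ge8$,

$$\sqrt{\tau_0}\ge\rho/q=\sqrt x/\rho,\qquad\tau_0\le2x/\rho^2\le x/4.$$

Every grid point has $0<\Delta(u)\le\tau_0^{-1/2}\le\rho/\sqrt x$.

Let $\kappa$ be the maximum of $(R(u)+1)\Delta(u)$ over $G_1\cup\dots\cup G_L$. By (6), $H_\ell\le C\kappa M^{3/2}\lambda^2\sqrt{\tau_\ell}$. Substituting in (7) and using $\tau_L>x/4$ gives

$$\frac1{16}\le\frac{C\kappa M^{3/2}\lambda^2}{q\sqrt{\tau_0}}+C\kappa M^2\lambda^3\sqrt{\frac{\tau_0}{\tau_L}}\le\frac{C\kappa M^2\lambda^3}{\rho}.$$

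A maximizing $u$ supplies the required instance and scheduler. ∎

**Proof of Theorem 3(2).** Take $x=T$, $q=T^{-\alpha}$ and $\tau_0=\lceil T^\beta\rceil$. Since $\beta<1$, we have $\tau_0\le T/4$ for large $T$.

Let $\kappa$ be the maximum of $(R(u)+1)\Delta(u)^\gamma$ over $G_1\cup\dots\cup G_L$. By (6), $H_\ell/\tau_\ell\le C\kappa M^3\lambda^3\tau_\ell^{-\beta/2}$. Since $\beta^2/2=\alpha$ and $\tau_L>T/4$, inequality (7) gives

$$\frac1{16}\le C\kappa M^3\lambda^3\Big(L\,T^\alpha\tau_0^{-\beta/2}+\lambda\sqrt{M\tau_0}\,\tau_L^{-\beta/2}\Big)\le C\kappa M^4\lambda^4.$$

Thus some $u$ has $R(u)+1\ge c\,\Delta(u)^{-\gamma}/(M\lambda)^4$. Because $\Delta(u)\le T^{-\beta/2}$, the right side tends to infinity with $T$, and the added $1$ can be absorbed. ∎

## D Proof of Corollary 1

Let $W=\max_{y\in[T]}Q(y)\sqrt y$. Markov's inequality gives $V\le W\le\mathbb E\sqrt D$. Conversely,

$$\mathbb E\sqrt D=\sum_{y=1}^TQ(y)\big(\sqrt y-\sqrt{y-1}\big)\le\sum_{y=1}^T\frac Wy\le W(1+\log T).$$

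The upper bounds follow from Proposition 1 and Theorem 2, since $\Delta\le1$.

For the lower bounds, choose $S^*$ uniformly at random, with mean $1$ on $S^*$ and $0$ elsewhere. Then $\Delta=1$, and every algorithm loses at least $M(K-M)/K\ge1/2$ in expectation in the first round. So $\Psi\ge1/2$ in both settings.

In the decentralized setting with $W\ge8$, apply Theorem 1 at a maximizer of $Q(y)\sqrt y$. It gives $3\Psi\ge\Psi+1\ge c\sqrt W/\log^3T$. Hence $\Psi\ge c(1+\sqrt W)/\log^3T$ for every $W$, and the displayed inequality completes the proof. ∎
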